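\documentclass[11pt]{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumptions}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\dom}{\mathbb D}
\newcommand{\Ao}{\mathbf A}
\newcommand{\Lo}{\mathbf L}
\newcommand{\Jo}{\mathbf J}
\newcommand{\Po}{\mathbf P}
\newcommand{\net}{\boldsymbol\Phi}
\newcommand{\reg}{\mathcal R}
\newcommand{\nreg}{\mathcal N}
\newcommand{\tik}{\mathcal T}
\newcommand{\dist}{\mathcal D}
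\newcommand{\err}{\mathcal E}
\newcommand{\Breg}{\mathcal B}
\newcommand{\Oo}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\rr}{\mathbf r}
\newcommand{\sr}{\mathbf s}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dv}{div}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\allowdisplaybreaks

\title{Discrete NETT regularization without uniform approximation, with sharp mesh rates for forward-difference total variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network Tikhonov regularization (NETT) solves inverse problems with a regularizer built from a trained network. Antholzer and Haltmeier proved convergence and rates for its discretization, assuming that the discrete regularizers converge uniformly on their sublevel sets. On pixel images this assumption fails for the standard combination of a network term with forward-difference total variation. We replace it by a one-sided condition on a lifting of the discrete elements. For the lifted minimizers we prove convergence and, under a variational source condition, rates. We then verify the new condition for the regularizer above, on periodic images with values in $[0,1]$. If the operator and the network term are Lipschitz in $H^{-s}$, $0\le s\le1$, and the source condition is of square root type, a grid of width $h$ contributes $\Oo(h^{(4s+2)/(2s+5)})$ to the error. In the worst case no regularization parameter gives a better order. The same estimates show that forward-difference total variation denoising of bounded periodic data converges in $L^2$ with order $h^{1/3}$, and that this order is optimal.
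\end{abstract}

\section{Introduction}

We study discrete regularization methods for recovering $x$ from
\begin{equation}\label{eq:ip}
 y^\delta=\Ao x+\text{noise}\,,
\end{equation}
where $\Ao\colon\dom\subseteq\X\to\Y$ is a linear or non-linear map between Banach spaces and $\delta$ bounds the size of the noise. If $\Ao$ is not injective, the regularizer decides which solution is reconstructed. Errors made in discretizing the regularizer then change the reconstruction even for exact data. This paper asks which of these errors are admissible and how much accuracy they cost.

\subsection*{Learned regularizers}

NETT \cite{nett} minimizes $\dist(\Ao x,y^\delta)+\alpha\reg(x)$, with a discrepancy $\dist$, a parameter $\alpha>0$ and a generally non-convex regularizer $\reg$ that contains a network $\net$. The model example in \cite{AH} is
\begin{equation}\label{eq:model}
 \reg(x)=\norm{x-\net(x)}^2+\TV(x)\,.
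\end{equation}
In the experiments of that paper, the total variation is replaced by a smoothed isotropic sum of forward differences.

\subsection*{Discrete NETT}

Given subspaces $\X_n\subseteq\X$, operators $\Ao_n$ and regularizers $\reg_n$, discrete NETT minimizes
\begin{equation}\label{eq:nett}
 \tik_{y^\delta,\alpha,n}(x)\coloneqq\dist(\Ao_nx,y^\delta)+\alpha\reg_n(x)
 \quad\text{over }x\in\dom\cap\X_n\,.
\end{equation}
Let $y$ be the exact data and $\dom_{n,M}\coloneqq\{x\in\dom\cap\X_n\mid\reg_n(x)\le M\}$. Antholzer and Haltmeier prove convergence \cite[Theorem 2.5]{AH} and rates in the absolute Bregman distance \cite[Theorem 2.9]{AH}. Both theorems require that, for all $M>0$,
\begin{equation}\label{eq:uniform}
 \sup_{x\in\dom_{n,M}}\abs{\reg_n(x)-\reg(x)}\to0\,,\qquad
 \sup_{x\in\dom_{n,M}}\abs{\dist(\Ao_nx,y)-\dist(\Ao x,y)}\to0\,.
\end{equation}
For the forward-difference version of \eqref{eq:model} on pixel images, the first limit fails, whatever functional is taken for $\reg$ (Proposition~\ref{prop:fail}). We remove \eqref{eq:uniform} from both theorems and determine the resulting rate.
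\begin{itemize}
\item Theorems~\ref{thm:conv} and \ref{thm:rate} only require that each $x\in\dom_{n,M}$ has a lifting $\Lo_nx\in\dom$ whose regularizer and residual are not much larger than the discrete ones of $x$. The conclusions concern the lifted minimizers, and the rates assume a variational source condition. The setting of \cite{AH} is the case $\Lo_n=\operatorname{Id}$.
\item Theorem~\ref{thm:tv} treats \eqref{eq:model} for periodic images with values in $[0,1]$, when the operator and the network term are Lipschitz in $H^{-s}$ with $0\le s\le1$. For a source condition with index function $\phi(t)\gtrsim\sqrt t$, a grid of width $h$ contributes an error of order
\begin{equation}\label{eq:intro}
 \inf_{h\le\eps\le1}\bigl(h^2/\eps^2+\phi(\eps^{2s+1})\bigr)\,.
\end{equation}
\item Theorem~\ref{thm:lower} shows that \eqref{eq:intro} is optimal in the worst case. This holds already for linear operators, exact data and no network term, and for every value of $\alpha$.
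\end{itemize}

Discretization with a fixed regularizer is studied in \cite{PRS}, where it is pointed out that pixel functions do not approximate the isotropic total variation. Uniformly accurate learned operators are treated in \cite{SVY}, and $\Gamma$-convergence of Tikhonov functionals in \cite{BHS}. Our abstract conditions are quantitative forms of the two inequalities of $\Gamma$-convergence, in the spirit of the epigraphical distance of Attouch and Wets \cite{AW}. We combine them with the usual argument based on variational inequalities \cite{HKPS,Gr,nett}.

The main new ingredient is Lemma~\ref{lem:transfer}. Comparing discrete and continuous total variation after mollification at a scale $\eps$ is the method of Wang and Lucier \cite{WL}, and it loses a relative error $h/\eps$. For the denoising model of \cite{ROF} with bounded data, this gives the orders $h^{1/2}$ for the energy and $h^{1/4}$ in $L^2$; see the survey \cite{CP}. To our knowledge these were the best general bounds for forward differences. Caillaud and Chambolle \cite{CC} found the energy rate $h^{2/3}$ for one straight diagonal edge, and a faster rate for a different discretization under a regularity assumption. We show that the loss is at most of order $h^2/\eps^2$ for \emph{every} function of bounded variation, and in both directions of the comparison. This yields \eqref{eq:intro}, as well as the denoising orders $h^{2/3}$ and $h^{1/3}$ for all bounded periodic data. Our lower bounds adapt the dual construction of \cite{CC} to a curved edge and to negative norms.

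\subsection*{Outline}

Section~\ref{sec:analysis} contains the general theorems. Section~\ref{sec:tv} applies them to \eqref{eq:model} and proves the lower bounds. Section~\ref{sec:end} summarizes the results and their limitations.

\section{Convergence analysis}\label{sec:analysis}

Throughout this section the exact data $y\in\Y$ are fixed.

\subsection{Well-posedness}

\begin{assumption}[Conditions for well-posedness]\label{ass:w}\mbox{}
\begin{enumerate}[label=(W\arabic*)]
\item\label{w1} $\X$ is reflexive and $\dom$ is weakly sequentially closed.
\item\label{w2} $\dist\colon\Y\times\Y\to[0,\infty]$ vanishes exactly on the diagonal. For some $\tau\ge1$ and all $y_1,y_2,y_3$ it satisfies $\dist(y_1,y_2)\le\tau\dist(y_1,y_3)+\tau\dist(y_3,y_2)$.
\item\label{w3} $\reg\colon\dom\to[0,\infty]$ is weakly sequentially lower semi-continuous, and so is $\dist(\Ao\,\cdot\,,y)$ on each sublevel set of $\reg$.
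\item\label{w4} The sublevel sets of $\dist(\Ao\,\cdot\,,y)+\reg$ are bounded, and $\Ao x=y$ has a solution with $\reg(x)<\infty$.
\item\label{w5} The maps $\Ao_n\colon\dom\cap\X_n\to\Y$ and $\reg_n\colon\dom\cap\X_n\to[0,\infty]$ are such that \eqref{eq:nett} always has a minimizer.
\end{enumerate}
\end{assumption}

These conditions hold in the setting of \cite{AH}; for \ref{w5} see Theorem~2.2 there. A solution of $\Ao x=y$ with the least value of $\reg$ is called $\reg$-minimizing.

\begin{lemma}[Compactness]\label{lem:compact}
Let Assumptions~\ref{ass:w} hold. Let $u_k\in\dom$ satisfy $\sup_k\reg(u_k)<\infty$ and $\dist(\Ao u_k,y)\to0$. Then a subsequence converges weakly to a solution $u$ of $\Ao u=y$ with $\reg(u)\le\liminf_k\reg(u_k)$. In particular, an $\reg$-minimizing solution exists.
\end{lemma}

\begin{proof}
Pass to a subsequence that realizes the limit inferior. By \ref{w1} and \ref{w4}, a further subsequence has a weak limit $u\in\dom$, and \ref{w2}, \ref{w3} give the stated properties. For the last claim take a minimizing sequence of solutions.
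\end{proof}

We fix an $\reg$-minimizing solution $x^+$ and a number $M>\reg(x^+)$. Data $y^\delta$ have noise level $\delta$ if $\dist(y,y^\delta)\le\delta$ and $\dist(y^\delta,y)\le\delta$. The proofs in \cite{AH} also use both inequalities.

\subsection{Convergence}

\begin{assumption}[Conditions for convergence]\label{ass:c}
There are $K\ge1$ and non-negative null sequences $\lambda_n,\gamma_n,\rho_n,a_n$ such that, for all large $n$:
\begin{enumerate}[label=(C\arabic*)]
\item\label{c1} Some $z_n\in\dom\cap\X_n$ satisfies $\reg_n(z_n)\le\reg(x^+)+\lambda_n$ and $\dist(\Ao_nz_n,y)\le\gamma_n$.
\item\label{c2} Some map $\Lo_n\colon\dom\cap\X_n\to\dom$, called the lifting, satisfies for all $x\in\dom_{n,M}$
\[
 \reg(\Lo_nx)\le\reg_n(x)+\rho_n\,,\qquad
 \dist(\Ao\Lo_nx,y)\le K\dist(\Ao_nx,y)+a_n\,.
\]
\end{enumerate}
\end{assumption}

The hypotheses of \cite{AH} imply these conditions with $\Lo_n=\operatorname{Id}$ and $K=1$. The four sequences are then bounded by the corresponding error quantities of that paper.

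Let $x$ minimize \eqref{eq:nett} for data with noise level $\delta$. Put $r\coloneqq\dist(\Ao_nx,y^\delta)$ and $\tilde x\coloneqq\Lo_nx$. Comparing $x$ with $z_n$ gives
\begin{equation}\label{eq:basic1}
 r+\alpha\reg_n(x)\le\tau(\delta+\gamma_n)+\alpha\bigl(\reg(x^+)+\lambda_n\bigr)\,.
\end{equation}
If $\lambda_n+\tau(\delta+\gamma_n)/\alpha\le M-\reg(x^+)$, then $x\in\dom_{n,M}$, and therefore
\begin{equation}\label{eq:basic2}
 \reg(\tilde x)\le\reg_n(x)+\rho_n\,,\qquad
 \dist(\Ao\tilde x,y)\le K\tau(r+\delta)+a_n\,.
\end{equation}

\begin{theorem}[Convergence]\label{thm:conv}
Let Assumptions~\ref{ass:w} and \ref{ass:c} hold. Let $y_k$ have noise level $\delta_k$, and suppose that
\[
 n_k\to\infty\,,\qquad\alpha_k\to0\,,\qquad(\delta_k+\gamma_{n_k})/\alpha_k\to0\,.
\]
Let $x_k$ minimize $\tik_{y_k,\alpha_k,n_k}$ and put $\tilde x_k=\Lo_{n_k}x_k$. Then:
\begin{enumerate}[label=(\alph*)]
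\item Every subsequence of $(\tilde x_k)$ has a subsequence that converges weakly to an $\reg$-minimizing solution.
\item Both $\reg(\tilde x_k)$ and $\reg_{n_k}(x_k)$ converge to $\reg(x^+)$.
\item If the $\reg$-minimizing solution is unique, then $\tilde x_k\rightharpoonup x^+$.
\end{enumerate}
If $\tilde x_k-x_k\rightharpoonup0$, then (a) and (c) also hold for $(x_k)$.
\end{theorem}

\begin{proof}
By \eqref{eq:basic1}, the residuals $r$ tend to zero and \eqref{eq:basic2} applies for large $k$. Hence $\dist(\Ao\tilde x_k,y)\to0$ and $\limsup_k\reg(\tilde x_k)\le\limsup_k\reg_{n_k}(x_k)\le\reg(x^+)$. Lemma~\ref{lem:compact}, applied to subsequences, gives (a) and $\liminf_k\reg(\tilde x_k)\ge\reg(x^+)$. Together with \eqref{eq:basic2} this proves (b). The other claims follow from (a).
\end{proof}

\begin{remark}[Necessity of a lifting]
Let $\Ao=\Ao_n=\operatorname{Id}$, let $\dist$ be the squared norm distance, and let $\bigcup_n\dom_{n,M}$ be relatively compact. Suppose that \ref{c2} cannot be satisfied. Then there are $c>0$, $n_k\to\infty$ and $u_k\in\dom_{n_k,M}$ such that $\reg>\reg_{n_k}(u_k)+c$ at all points of $\dom$ within distance $c$ of $u_k$. Indeed, otherwise nearby points would define a lifting with $K=2$. We may assume $u_k\to u\in\dom$. Take the exact data $u$ and any $\alpha_k\to0$ with $\norm{u_k-u}^2/\alpha_k\to0$. Comparison with $u_k$ gives $\limsup_k\reg_{n_k}(x_k)<\reg(u)$, so the regularizer values do not converge to the correct limit for these data.
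\end{remark}

\subsection{Convergence rates}

\begin{assumption}[Conditions for convergence rates]\label{ass:r}\mbox{}
\begin{enumerate}[label=(R\arabic*)]
\item\label{r1} $\phi\colon[0,\infty)\to[0,\infty)$ is concave, continuous and strictly increasing, with $\phi(0)=0$.
\item\label{r2} For an error measure $\err\colon\dom\to[0,\infty]$ and some $\epsilon_0>0$, every $x\in\dom$ with $\abs{\reg(x)-\reg(x^+)}\le\epsilon_0$ satisfies
\[
 \err(x)\le\reg(x)-\reg(x^+)+\phi\bigl(\dist(\Ao x,y)\bigr)\,.
\]
\end{enumerate}
\end{assumption}

In \cite{AH}, $\err$ is a multiple of the absolute Bregman distance. We allow a general error measure, as in \cite{nett}, because the total variation is not differentiable. For example, let $\Ao$ be linear, let $\dist$ be the squared norm distance, and let $\Ao^*\eta$ be a subgradient of $\reg$ at $x^+$ in the sense of convex analysis. Then \ref{r2} holds for the associated Bregman distance with $\phi(t)=C\sqrt t$, for any $C>\norm\eta$.

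We will use that $\phi$ is subadditive and that $\phi(ut)\le u\phi(t)$ for $u\ge1$. Put
\[
 \Psi(\alpha)\coloneqq\sup_{r\ge0}\bigl(2\phi(K\tau r)-r/\alpha\bigr)\,.
\]

\begin{proposition}[Error estimate]\label{prop:est}
Let Assumptions~\ref{ass:w}, \ref{ass:c} and \ref{ass:r} hold. Let $n$ be sufficiently large, and let $\alpha$ and $(\delta+\gamma_n)/\alpha$ be sufficiently small. Then the lifting $\tilde x$ of any minimizer of \eqref{eq:nett}, for data with noise level $\delta$, satisfies
\begin{equation}\label{eq:est}
 \err(\tilde x)+\phi\bigl(\dist(\Ao\tilde x,y)\bigr)
 \le\rho_n+\lambda_n+\frac{\tau(\delta+\gamma_n)}\alpha+2\phi(K\tau\delta+a_n)+\Psi(\alpha)\,.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:compact} there is $d_0>0$ such that $\dist(\Ao u,y)\le d_0$ implies $\reg(u)\ge\reg(x^+)-\epsilon_0$. Under the smallness assumptions, \eqref{eq:basic1} and \eqref{eq:basic2} give $\dist(\Ao\tilde x,y)\le d_0$ and $\reg(\tilde x)\le\reg(x^+)+\epsilon_0$. Thus \ref{r2} applies to $\tilde x$. The left side of \eqref{eq:est} is at most
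\begin{multline*}
 \reg(\tilde x)-\reg(x^+)+2\phi\bigl(\dist(\Ao\tilde x,y)\bigr)\\
 \le\rho_n+\lambda_n+\frac{\tau(\delta+\gamma_n)-r}{\alpha}+2\phi(K\tau\delta+a_n)+2\phi(K\tau r)\,.
\end{multline*}
The two terms containing $r$ add up to at most $\Psi(\alpha)$.
\end{proof}

\begin{theorem}[Convergence rates]\label{thm:rate}
Let Assumptions~\ref{ass:w}, \ref{ass:c} and \ref{ass:r} hold. There is $c_*>0$ with the following property. As $\delta\to0$, let $n\to\infty$ and $t\to0$ be chosen with $\delta+\gamma_n+a_n=\Oo(t)$, and let
\begin{equation}\label{eq:alpha}
 \alpha\asymp t/\phi(t)\,,\qquad\alpha\le c_*\,t/\phi(t)\,.
\end{equation}
Then the minimizers $x$ of \eqref{eq:nett} and their liftings $\tilde x$ satisfy
\[
 \err(\tilde x)+\phi\bigl(\dist(\Ao\tilde x,y)\bigr)+\abs{\reg_n(x)-\reg(x^+)}
 =\Oo\bigl(\phi(t)+\rho_n+\lambda_n\bigr)\,.
\]
The second condition in \eqref{eq:alpha} can be omitted if there is $\theta\in(0,1)$ with $\phi(ut)\le u^\theta\phi(t)$ for all $u\ge1$ and $t>0$.
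\end{theorem}

\begin{proof}
For $t\le1$ we have $\alpha\le c_*/\phi(1)$, and $(\delta+\gamma_n)/\alpha=\Oo(\phi(t))$. So Proposition~\ref{prop:est} applies eventually if $c_*$ is small. Since $\phi(K\tau r)\le K\tau(1+r/t)\phi(t)$, we get $\Psi(\alpha)\le2K\tau\phi(t)$ for $c_*\le1/(2K\tau)$. This bounds the first two terms. For the third, \ref{r2}, \eqref{eq:basic1} and \eqref{eq:basic2} give
\[
 -\phi\bigl(\dist(\Ao\tilde x,y)\bigr)-\rho_n\le\reg_n(x)-\reg(x^+)\le\lambda_n+\tau(\delta+\gamma_n)/\alpha\,.
\]
Under the additional condition on $\phi$, we have $t/\phi(t)\to0$ and $\phi(K\tau r)\le K\tau(1+r/t)^\theta\phi(t)$. Hence $\alpha\to0$ and $\Psi(\alpha)=\Oo(\phi(t))$ for any $\alpha\asymp t/\phi(t)$.
\end{proof}

For $\Lo_n=\operatorname{Id}$, $t=\delta$ and $\rho_n+\lambda_n=\Oo(\phi(\delta))$ this is the rate of \cite[Theorem 2.9]{AH}. The bound by $c_*$ covers the case of linear $\phi$, in which $\alpha$ does not tend to zero.

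\section{Application to a network regularizer with total variation}\label{sec:tv}

Let $\T=(\R/\Z)^d$ with $d\ge2$, and let
\[
 \X=L^2(\T)\,,\qquad\dom=\{x\in\X\mid0\le x\le1\}\,,\qquad\dist(y_1,y_2)=\norm{y_1-y_2}^2\,.
\]
We write $\norm x_s^2=\sum_{k\in\Z^d}(1+\abs k^2)^s\abs{\hat x(k)}^2$ for the Sobolev norms and $\ip{\cdot,\cdot}$ for the $L^2$ pairing. Constants $C,c>0$, and those hidden in $\lesssim$, do not depend on $n$, $\eps$ or $\delta$. Standard facts on $BV$ are taken from \cite{AFP}.

\subsection{Discrete total variation}

Put $h=1/n$. For $p\in\T$ let $Q_p=p+[-h/2,h/2)^d$. Sums over $p$ run over the grid $h(\Z+\frac12)^d$ modulo $\Z^d$. The space $\X_n$ consists of the functions with a constant value $x_p$ on each grid cell, and $\Po_n$ is the orthogonal projection onto it. The forward differences are $(\nabla^hx)_{p,i}=(x_{p+he_i}-x_p)/h$. For a fixed $\kappa\ge0$ define
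\[
 \TV_n(x)\coloneqq h^d\sum_p\sqrt{\kappa^2+\abs{(\nabla^hx)_p}^2}\,,\qquad
 \TV(x)\coloneqq\abs{(\kappa\,\mathrm d\rr,Dx)}(\T)\,.
\]
The second expression is the total mass of an $\R^{1+d}$-valued measure, and it is $\infty$ outside $BV$. For $\kappa=0$ it is the usual total variation. The case $\kappa>0$ is the smoothed form used in \cite{AH}.

Let $\pi_{p,i}$ be the uniform probability measure on the face between $Q_p$ and $Q_{p+he_i}$, and let $\pi_{p,0}$ be the one on $Q_p$. For $x\in\X_n$,
\begin{equation}\label{eq:jump}
 D_ix=h^d\sum_p(\nabla^hx)_{p,i}\,\pi_{p,i}\,,\qquad\text{so that}\qquad\abs{Dx}(\T)\le\sqrt d\,\TV_n(x)\,.
\end{equation}
Fix a smooth even function $\psi\ge0$, supported in the open ball of radius $1/2$, with $\int\psi^2=1$. For $h\le\eps\le1$ put $\psi_\eps=\eps^{-d/2}\psi(\cdot/\eps)$ and $\Jo_\eps x=\psi_\eps^2*x$. Both $\Jo_\eps$ and $\Po_n$ map $\dom$ into $\dom$.

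\begin{lemma}[Second order comparison]\label{lem:transfer}
There is $C$, depending only on $d$ and $\psi$, such that for $h\le\eps\le1$
\begin{align}
 \TV_n(\Po_n\Jo_\eps x)&\le(1+Ch^2/\eps^2)\TV(x)&&\text{for all }x\in BV(\T)\,,\label{eq:down}\\
 \TV(\Jo_\eps x)&\le(1+Ch^2/\eps^2)\TV_n(x)&&\text{for all }x\in\X_n\,.\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
The components of the gradient are averaged with slightly different kernels. We show that the first order effect of this difference cancels, because all kernels have the same mass.

\emph{Step 1: a common form.} In both cases we find a vector measure $\mu=(\mu_0,\dots,\mu_d)$, a positive measure $m$ and kernels $k_i\ge0$ with the following properties. The total variation on the right side equals $\abs\mu(\T)$. The left side equals $\int\abs g\,\mathrm dm$, where $g_i(\rr)=\int k_i(\rr,\sr)\,\mathrm d\mu_i(\sr)$. Moreover:
\begin{enumerate}[label=(\roman*)]
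\item $\int k_i(\rr,\sr)\,\mathrm dm(\rr)=1$ for all $i$ and $\sr$.
\item $k_i(\rr,\sr)$ is an average of values of $\psi_\eps^2$ at points within distance $dh$ of $\rr-\sr$.
\end{enumerate}
For \eqref{eq:down} take $\mu=(\kappa\,\mathrm d\sr,Dx)$, let $m$ give mass $h^d$ to every grid point, and put
\[
 k_0(\rr,\sr)=h^{-d}\int_{Q_\rr}\psi_\eps^2(\rr'-\sr)\,\mathrm d\rr'\,,\qquad
 k_i(\rr,\sr)=\frac1h\int_0^hk_0(\rr+te_i,\sr)\,\mathrm dt\quad(i\ge1)\,.
\]
The function $\rr\mapsto\int k_0(\rr,\sr)x(\sr)\,\mathrm d\sr$ equals $\Po_n\Jo_\eps x$ at the grid points. Its $i$th derivative is $\int k_0(\rr,\sr)\,\mathrm dD_ix(\sr)$. Hence $g(p)=(\kappa,(\nabla^h\Po_n\Jo_\eps x)_p)$. Property (i) holds because the cubes $Q_{p+te_i}$ tile $\T$ for every $t$.

For \eqref{eq:up} let $\mu$ have the atom $h^d(\kappa,(\nabla^hx)_p)$ at each grid point $p$. Let $m$ be Lebesgue measure and put $k_i(\cdot,p)=\psi_\eps^2*\pi_{p,i}$. Then (i) is clear, and $g=(\kappa,\nabla\Jo_\eps x)$ by \eqref{eq:jump}. In both cases (ii) holds by construction.

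\emph{Step 2: an inequality between means.} Let $w_i\ge0$ with $\sum_iw_i=1$. Let $k_i\ge0$ be numbers with minimum $k_-$ and maximum $k_+$, and put $q=(\sum_iw_ik_i^2)^{1/2}$. Then
\begin{equation}\label{eq:means}
 q\le\sum_iw_ik_i+\tfrac12\bigl(\sqrt{k_+}-\sqrt{k_-}\bigr)^2\,.
\end{equation}
This follows from an inequality of Shisha and Mond \cite{SM}, whose proof we recall. We may assume $k_+>0$. Averaging $(k_+-k_i)(k_i-k_-)\ge0$ gives $(k_++k_-)\sum_iw_ik_i\ge q^2+k_+k_-$. Thus
\[
 q-\sum_iw_ik_i\le\frac{(k_+-q)(q-k_-)}{k_++k_-}\le\frac{(k_+-k_-)^2}{4(k_++k_-)}\le\tfrac12\bigl(\sqrt{k_+}-\sqrt{k_-}\bigr)^2\,.
\]

\emph{Step 3: integration.} Write $\mu=v\abs\mu$ with $\abs v=1$. The triangle inequality gives
\[
 \abs{g(\rr)}\le\int\Bigl(\sum_iv_i(\sr)^2k_i(\rr,\sr)^2\Bigr)^{1/2}\mathrm d\abs\mu(\sr)\,.
\]
Apply \eqref{eq:means} with $w_i=v_i(\sr)^2$ and integrate in $\rr$. The weights do not depend on $\rr$, so (i) yields
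\[
 \int\abs g\,\mathrm dm\le\abs\mu(\T)\Bigl(1+\tfrac12\sup_\sr\int\bigl(\sqrt{k_+(\rr,\sr)}-\sqrt{k_-(\rr,\sr)}\bigr)^2\,\mathrm dm(\rr)\Bigr)\,.
\]
By (ii), $\sqrt{k_+}-\sqrt{k_-}\le2dh\norm{\nabla\psi_\eps}_{L^\infty}\lesssim h\eps^{-1-d/2}$. This difference vanishes unless $\rr$ is within distance $\eps/2+dh$ of $\sr$. That set has $m$-measure $\lesssim\eps^d$, so the supremum is $\lesssim h^2/\eps^2$.
\end{proof}

\begin{lemma}[Approximation]\label{lem:approx}
Let $0\le s\le1$ and $h\le\eps\le1$. Let $x\in\dom$ with $\abs{Dx}(\T)\le V$. Then both $x'=\Jo_\eps x$ and $x'=\Po_n\Jo_\eps x$ satisfy
\[
 \norm{x-x'}_{L^1}\lesssim V\eps\,,\qquad\norm{x-x'}_{-s}^2\lesssim V\eps^{2s+1}\,.
\]
\end{lemma}

\begin{proof}
We have $\norm{x(\cdot+\sr)-x}_0^2\le\norm{x(\cdot+\sr)-x}_{L^1}\le V\abs\sr$. This gives the $L^1$ bound for $\Jo_\eps x$. With $\sr=2^{-j-2}e_i$ and Parseval's identity, it also gives $\sum_{2^j\le\abs k_\infty<2^{j+1}}\abs{\hat x(k)}^2\lesssim V2^{-j}$. As $\psi$ is even, the Fourier multiplier of $\operatorname{Id}-\Jo_\eps$ is $\Oo(\min\{1,\eps^2\abs k^2\})$. Hence
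\[
 \norm{x-\Jo_\eps x}_{-s}^2\lesssim V\sum_{j\ge0}2^{-j(2s+1)}\min\{1,\eps^42^{4j}\}\lesssim V\eps^{2s+1}\,.
\]
For $u=(\operatorname{Id}-\Po_n)\Jo_\eps x$, the Poincar\'e inequality on the cells gives $\norm u_0^2\le\norm u_{L^1}\lesssim Vh$. Finally, $\ip{u,f}=\ip{u,f-\Po_nf}\lesssim h^s\norm u_0\norm f_s$, so $\norm u_{-s}^2\lesssim Vh^{2s+1}$.
\end{proof}

\subsection{Discrete NETT}

We now take $\reg=\nreg+\TV$ and $\reg_n=\nreg_n+\TV_n$, with network terms $\nreg,\nreg_n\ge0$ that need not be convex.

\begin{assumption}[Operator and network]\label{ass:n}\mbox{}
\begin{enumerate}[label=(N\arabic*)]
\item\label{n1} For some $s\in[0,1]$, the maps $\Ao$ and $\nreg$ are Lipschitz on $\dom$ with respect to $\norm\cdot_{-s}$. The equation $\Ao x=y$ has a solution in $\dom\cap BV$.
\item\label{n2} $\Ao_n$ and $\nreg_n$ are continuous on $\dom\cap\X_n$. For each $M>0$ there are null sequences $b_n,\nu_n$ such that all $x\in\dom\cap\X_n$ with $\TV_n(x)\le M$ satisfy
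\[
 \norm{\Ao_nx-\Ao x}^2\le b_n\,,\qquad\abs{\nreg_n(x)-\nreg(x)}\le\nu_n\,.
\]
\end{enumerate}
\end{assumption}

The Lipschitz condition with $s=0$ holds for every bounded linear operator on $L^2$, and for $\nreg(x)=\norm{x-\net(x)}_0^2$ with any $L^2$-Lipschitz network. For $s>0$ it holds for linear operators that smooth by $s$ derivatives. It also holds for this $\nreg$ if $\net=\operatorname{Id}+\mathbf U$ is a residual network in which $\mathbf U$ is Lipschitz and starts with a convolution that smooths by $s$ derivatives. If $\Ao_n$ and $\nreg_n$ are the restrictions of $\Ao$ and $\nreg$, then $b_n=\nu_n=0$.

Assumptions~\ref{ass:w} follow with $\tau=2$. Indeed, the sublevel sets of $\TV$ in $\dom$ are compact in $L^2$, so weak and strong convergence agree on them, and $\dom\cap\X_n$ is compact. The assumptions of \cite{AH}, on the other hand, never hold in this setting.

\begin{proposition}[Failure of uniform approximation]\label{prop:fail}
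Under \ref{n2} there is no functional $\reg^\star$ with $\sup_{x\in\dom_{n,M}}\abs{\reg_n(x)-\reg^\star(x)}\to0$ for all $M$, provided $\nreg$ is bounded on $\dom$ (as it is under \ref{n1}).
\end{proposition}

\begin{proof}
Let $n$ be even and note that $\X_n\subseteq\X_{2n}$. For $\kappa=0$ let $x\in\X_n$ be the checkerboard in the first two coordinates, with values $0$ and $h$. Then $\TV_n(x)=\sqrt2$ and $\TV_{2n}(x)=1+\sqrt2/2$. For $\kappa>0$ let $x$ alternate between $0$ and $h$ in the first coordinate only. Then
\[
 \TV_n(x)=\sqrt{\kappa^2+1}<\tfrac12\bigl(\kappa+\sqrt{\kappa^2+4}\bigr)=\TV_{2n}(x)\,.
\]
In both cases $x\in\dom_{n,M}\cap\dom_{2n,M}$ for a fixed $M$, while $\reg_{2n}(x)-\reg_n(x)$ has a positive limit.
\end{proof}

For $\phi$ as in \ref{r1} and large $n$, define $\eps_n\in(h,1)$ and $\Delta_n$ by
\begin{equation}\label{eq:Delta}
 \Delta_n\coloneqq h^2/\eps_n^2=\phi(\eps_n^{2s+1})\,.
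\end{equation}
By monotonicity, $\eps_n$ is unique, $\eps_n$ and $\Delta_n$ tend to zero, and the infimum \eqref{eq:intro} lies between $\Delta_n$ and $2\Delta_n$.

\begin{theorem}[Convergence and rates for forward differences]\label{thm:tv}
Let Assumptions~\ref{ass:n} hold, with $b_n,\nu_n$ taken at a level $M>\reg(x^+)$.
\begin{enumerate}[label=(\alph*)]
\item Let $y_k$ have noise level $\delta_k$. Let $\alpha_k\to0$ and $(\delta_k+b_{n_k}+n_k^{-2s-1})/\alpha_k\to0$. Then every subsequence of minimizers $x_k$ of $\tik_{y_k,\alpha_k,n_k}$ has a subsequence that converges in $L^2$ to an $\reg$-minimizing solution. Moreover, $\reg_{n_k}(x_k)\to\reg(x^+)$.
\item Let also Assumptions~\ref{ass:r} hold, with $\phi(t)\gtrsim\sqrt t$ on $[0,1]$. Let $\delta\to0$ and $n\to\infty$, and choose $\alpha$ by \eqref{eq:alpha} with $t=\delta+b_n+\eps_n^{2s+1}$. Then the minimizers $x$ and $\tilde x=\Jo_{\eps_n}x$ satisfy
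\begin{multline}\label{eq:tvrate}
 \err(\tilde x)+\phi(\norm{\Ao\tilde x-y}^2)+\phi(\norm{\tilde x-x}_{-s}^2)+\abs{\reg_n(x)-\reg(x^+)}\\
 =\Oo\bigl(\phi(\delta+b_n)+\nu_n+\Delta_n\bigr)\,.
\end{multline}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eps\to0$ and $h/\eps\to0$. Take $\Lo_n=\Jo_\eps$ and $z_n=\Po_n\Jo_\eps x^+$. Every $x\in\dom_{n,M}$ has $\TV_n(x)\le M$. So \eqref{eq:jump}, \eqref{eq:up}, Lemma~\ref{lem:approx} and Assumptions~\ref{ass:n} give
\begin{align*}
 \reg(\Jo_\eps x)&\le\reg_n(x)+C(h^2/\eps^2+\eps^{s+1/2})+\nu_n\,,\\
 \norm{\Ao\Jo_\eps x-y}^2&\le2\norm{\Ao_nx-y}^2+C(\eps^{2s+1}+b_n)\,.
\end{align*}
By \eqref{eq:down}, $\TV_n(z_n)\le(1+Ch^2/\eps^2)\TV(x^+)\le M$ for large $n$. Hence \ref{n2} applies to $z_n$, and the same argument verifies \ref{c1}. Thus Assumptions~\ref{ass:c} hold with $K=2$ and
\[
 \rho_n+\lambda_n\lesssim h^2/\eps^2+\eps^{s+1/2}+\nu_n\,,\qquad a_n+\gamma_n\lesssim\eps^{2s+1}+b_n\,.
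\]
For (a), index the discretizations by $k$, and let $\eps$ be the geometric mean of $1/n_k$ and $\alpha_k^{1/(2s+1)}$. Then $h/\eps\to0$ and $\eps^{2s+1}/\alpha_k\to0$, so Theorem~\ref{thm:conv} applies. The convergence of the liftings is strong by compactness, and $\norm{\tilde x_k-x_k}_0\to0$ by Lemma~\ref{lem:approx}.

For (b) take $\eps=\eps_n$. Then $\eps^{s+1/2}\lesssim\Delta_n$ and $\phi(t)\le\phi(\delta+b_n)+\Delta_n$. Lemma~\ref{lem:approx} bounds the third term in \eqref{eq:tvrate}, and Theorem~\ref{thm:rate} bounds the others.
\end{proof}

\begin{remark}
For $\phi(t)=C\sqrt t$ one finds
\[
 \Delta_n\asymp h^{(4s+2)/(2s+5)}\,,
\]
which is $h^{2/5}$ for $s=0$ and $h^{2/3}$ for $s=1/2$. A first order comparison in place of Lemma~\ref{lem:transfer} would give $h^{1/3}$ and $h^{1/2}$. If \ref{r2} holds on all of $\dom$, the number $d_0$ in the proof of Proposition~\ref{prop:est} is not needed. Then \eqref{eq:tvrate} is uniform over all problems with common $\phi$, $b_n$, $\nu_n$ and Lipschitz constants, and with $\reg(x^+)\le M-1$.
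\end{remark}

\subsection{Optimality of the rates}

For the lower bounds let $\kappa=0$. Identify $\T$ with $[-\frac12,\frac12)^d$ and use polar coordinates $(r,\vartheta)$ in the first two variables. All functions and fields constructed below depend only on these two variables, and the fields have only two non-zero components. Let $u=(\cos\vartheta,\sin\vartheta)$ and $u^\perp=(-\sin\vartheta,\cos\vartheta)$. For large $n$ choose $w\in h\Z\cap[\frac13,\frac25]$, and consider a disc and a stripe,
\[
 x^+=\one_{\{r<1/8\}}\,,\qquad S=\{\abs{\rr_2}>w\}\,.
\]
Then $P\coloneqq\TV(x^+)=\pi/4$, while $\one_S\in\X_n$ and $\TV_n(\one_S)=2$.

Let $\zeta_0=\chi(r-\frac18)u$, where $\chi\in C_c^\infty(-\frac1{16},\frac1{16})$, $0\le\chi\le1$ and $\chi=1$ on $[-\frac1{32},\frac1{32}]$. Let $\zeta_1=\omega(\rr_2)e_2$, where $\omega$ is smooth, periodic and odd, $\abs\omega\le1$, $\omega=0$ on $[-\frac14,\frac14]$ and $\omega=-1$ on $[\frac13,\frac25]$. The two fields have disjoint supports. For $0\le\sigma\le1$ put $\xi_\sigma=\dv(\zeta_0+\sigma\zeta_1)$. Then $\norm{\xi_\sigma}_1\le C$ and
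\begin{equation}\label{eq:calib}
 \ip{\xi_\sigma,x}\le\TV(x)\ \text{ for all }x\,,\qquad\ip{\xi_\sigma,x^+}=P\,,\qquad\ip{\xi_\sigma,\one_S}=2\sigma\,.
\end{equation}
So $\xi_\sigma$ is a subgradient of $\TV$ at $x^+$, with Bregman distance $\Breg_\sigma(x)=\TV(x)-\ip{\xi_\sigma,x}$.

The disc also shows why a lifting is needed in \eqref{eq:tvrate}. Pixel functions satisfy $\TV(x)=\sum_i\abs{D_ix}(\T)$, and this lower semi-continuous sum equals $1$ at $x^+$. Hence pixel functions that converge to $x^+$ have $\liminf\Breg_\sigma\ge1-\pi/4$.

\begin{lemma}[A discrete dual element]\label{lem:dual}
Let $\ell=h/\eps$ satisfy $\eps\le\ell\le1/100$, and put $c_0=\pi/32$. There is a smooth function $f$ with
\[
 \ip{f,x^+}=c_0\ell^2\,,\qquad\ip{f,1}=\ip{f,\one_S}=0\,,\qquad\norm f_s\lesssim\ell^2\eps^{-s-1/2}\quad(0\le s\le1)\,,
\]
such that for all $x\in\X_n$ and $0\le\sigma\le1$
\begin{equation}\label{eq:dual}
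 \ip{\xi_\sigma+f,x}\le\bigl(1+C(\ell^3+h)\bigr)\TV_n(x)\,.
\end{equation}
\end{lemma}

\begin{proof}
Fix $g\in C_c^\infty(-1,1)$ with $g(0)=0$ and $g'(0)=-2$. Put $G=-(g'+g^2)/2$, so that $G(0)=1$. The functions $g$, $G$ and their derivatives are evaluated at $(r-\frac18)/\eps$. Define
\[
 q(\vartheta)=u_1^2u_1^\perp+u_2^2u_2^\perp=\cos\vartheta\sin\vartheta\,(\sin\vartheta-\cos\vartheta)\,,\qquad
 \zeta_*=\ell qg\,u^\perp+\ell^2q^2G\,u\,,
\]
and
\[
 f=\dv\zeta_*=\ell q'g/r+\ell^2q^2(G'/\eps+G/r)\,.
\]
The divergence theorem gives $\ip{f,x^+}=\frac{\ell^2}8\int_0^{2\pi}q^2\,\mathrm d\vartheta=c_0\ell^2$ and $\ip{f,1}=0$. The support of $f$ misses $S$ and has measure $\lesssim\eps$. Since $\eps\le\ell$, we have $\abs f\lesssim\ell^2/\eps$ and $\abs{\nabla f}\lesssim\ell^2/\eps^2$. This proves the norm bound for $s=0$ and $s=1$, and interpolation gives the other cases.

Let $\zeta=\zeta_0+\sigma\zeta_1+\zeta_*$ and $F_{p,i}=\int(\zeta\cdot e_i)\,\mathrm d\pi_{p,i}$. By \eqref{eq:jump},
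\[
 \ip{\xi_\sigma+f,x}=-h^d\sum_pF_p\cdot(\nabla^hx)_p\le\max_p\abs{F_p}\,\TV_n(x)\,.
\]
The second derivatives of $\zeta$ are $\Oo(1+\ell/\eps^2)$. The midpoint rule on the faces therefore gives $F_{p,i}=\zeta(p+he_i/2)\cdot e_i+\Oo(h^2+\ell^3)$.

If $\abs{r(p)-\frac18}>\eps+h$, then $\zeta_*$ vanishes at the points $p+he_i/2$. The field $\zeta_0+\sigma\zeta_1$ is uniformly Lipschitz and bounded by one, so $\abs{F_p}\le1+\Oo(\ell^3+h)$.

Otherwise $\zeta_0=u$ at $p$ and at these points. Moving from $p$ to $p+he_i/2$ changes $u$, $u^\perp$ and $q$ by $\Oo(h)$. It changes $(r-\frac18)/\eps$ by $\ell u_i/2+\Oo(h\ell)$. With all functions evaluated at $p$, Taylor's formula gives for $i=1,2$
\[
 F_{p,i}=u_i+\ell qg\,u_i^\perp+\ell^2\bigl(\tfrac12qg'u_iu_i^\perp+q^2Gu_i\bigr)+\Oo(\ell^3+h)\,.
\]
Using $u\cdot u^\perp=0$ and the definition of $q$, we obtain
\[
 \abs{F_p}^2=1+\ell^2q^2(g^2+g'+2G)+\Oo(\ell^3+h)=1+\Oo(\ell^3+h)\,.\qedhere
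\]
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $0\le s\le1$, and let $\phi$ satisfy \ref{r1} and $\phi(t)\gtrsim\sqrt t$ on $[0,1]$. Let $\kappa=0$, $\nreg=\nreg_n=0$, $\Y=H^{-s}(\T)$, $\Ao_n=\Ao$ and $y=\Ao x^+$, with $x^+$ the disc. There is $c>0$ such that, for all large $n$:
\begin{enumerate}[label=(\alph*)]
\item If $\Ao$ is the embedding of $L^2$ into $H^{-s}$, then every $x\in\X_n$ satisfies
\[
 \abs{\reg_n(x)-\reg(x^+)}+\phi(\norm{\Ao x-y}^2)\ge c\Delta_n\,.
\]
\item There is a linear operator $\Ao$, depending on $n$, with $\norm{\Ao\,\cdot\,}\le\norm\cdot_{-s}$, and a number $\sigma\in(0,1)$, with the following property. For every $\alpha>0$, every minimizer $x$ of $\tik_{y,\alpha,n}$ and every $\tilde x\in\dom$,
\[
 \Breg_\sigma(\tilde x)+\phi(\norm{\Ao\tilde x-y}^2)+\phi(\norm{\tilde x-x}_{-s}^2)\ge c\Delta_n\,.
\]
\end{enumerate}
In both cases, with $\sigma=0$ in (a), one has $\xi_\sigma=\Ao^*\eta$ with $\norm\eta\le C$. Hence $x^+$ is $\reg$-minimizing, and \ref{r2} holds on all of $\dom$ with $\err=\Breg_\sigma$ and the index function $C\phi$.
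\end{theorem}

\begin{proof}
Take $\eps=\eps_n$ and write $\Delta=\Delta_n=\ell^2$. Since $\ell^2\gtrsim\eps^{s+1/2}\ge\eps^{3/2}$, we have $\eps/\ell\to0$. So Lemma~\ref{lem:dual} applies for large $n$, and $\ell^3+h=o(\Delta)$.

Let $0<c<1$. Concavity gives $c\Delta\le\phi(c\eps^{2s+1})$. Thus $\phi(\norm e_{-s}^2)\le c\Delta$ implies $\norm e_{-s}\le\sqrt c\,\eps^{s+1/2}$. It then also implies $\norm e_{-s}\le Cc\Delta$, because $\phi(t)\gtrsim\sqrt t$. Consequently
\begin{equation}\label{eq:small}
 \phi(\norm e_{-s}^2)\le c\Delta\quad\Longrightarrow\quad\norm e_{-s}+\abs{\ip{\xi_\sigma+f,e}}\le C\sqrt c\,\Delta\,,
\end{equation}
where $C$ does not depend on $c$.

(a) The source condition holds because $\xi_0\in H^s$. Suppose that $x$ violates the inequality. Then \eqref{eq:dual}, and \eqref{eq:small} with $e=x-x^+$, give
\[
 P+c_0\Delta-C\sqrt c\,\Delta\le\ip{\xi_0+f,x}\le P+c\Delta+o(\Delta)\,.
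\]
This is impossible for small $c$ and large $n$.

(b) We let the data fit a stripe whose total variation is slightly larger than that of the disc. Put
\[
 b=\frac{c_0\Delta}4\,,\qquad\sigma=\frac P{P+b}\,,\qquad x'=\frac{P+b}2\,\one_S\in\dom\cap\X_n\,,\qquad v=x'-x^+\,.
\]
Let $\Ao$ be the orthogonal projection in $H^{-s}$ onto the complement of $v$. By \eqref{eq:calib}, $\ip{\xi_\sigma,v}=0$. Hence $\ip{\xi_\sigma,z}=\ip{\xi_\sigma,\Ao z}$ for all $z\in\X$, which is the source condition. Since $\Ao x'=y$, comparison with $x'$ shows that every minimizer $x$ satisfies
\begin{equation}\label{eq:compete}
 \TV_n(x)\le\TV_n(x')=P+b\,.
\end{equation}
Suppose that $x$ and $\tilde x$ violate the inequality. Write $\tilde x=x^++\beta v+e$ with $\beta\in\R$ and $e=\Ao\tilde x-y$. Then \eqref{eq:small} applies to $e$ and to $x-\tilde x$. By \eqref{eq:calib} and $\norm{\xi_1-\xi_\sigma}_s\lesssim b$,
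\[
 c\Delta\ge\Breg_\sigma(\tilde x)\ge\ip{\xi_1-\xi_\sigma,\tilde x}\ge b\,(\beta-C\norm e_{-s})\,.
\]
So $\beta\le1/2$ if $c$ is small. Moreover, $\ip{\xi_\sigma+f,x^++\beta v}=P+(1-\beta)c_0\Delta$. Now \eqref{eq:dual}, \eqref{eq:small} and \eqref{eq:compete} give
\[
 P+\tfrac12c_0\Delta-C\sqrt c\,\Delta\le\ip{\xi_\sigma+f,x}\le P+\tfrac14c_0\Delta+o(\Delta)\,,
\]
which is again impossible for small $c$ and large $n$.
\end{proof}

Replacing $\phi$ by $C\phi$ changes $\Delta_n$ only by a bounded factor, and exact data are admissible at every noise level. So neither another parameter choice nor another lifting improves the term $\Delta_n$ in \eqref{eq:tvrate}. For $\kappa=0$ and $b_n=\nu_n=0$, the left side of \eqref{eq:tvrate} can be kept at $\Oo(\phi(\delta))$ in the worst case exactly when $\Delta_n=\Oo(\phi(\delta))$.

The same lemmas determine the discretization error of total variation denoising at a fixed parameter. General bounded data reduce to $y\in\dom$ by an affine change of the gray values.

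\begin{corollary}[Denoising]\label{cor:rof}
Let $\kappa\ge0$, $\alpha>0$ and $y\in\dom$. Let $\bar x$ minimize $E(x)=\norm{x-y}_0^2+\alpha\TV(x)$ over $L^2(\T)$, and let $\bar x_n$ minimize $E_n(x)=\norm{x-y}_0^2+\alpha\TV_n(x)$ over $\X_n$. Then, with $C$ depending only on $d$, $\kappa$ and $\alpha$,
\[
 \abs{E_n(\bar x_n)-E(\bar x)}\le Ch^{2/3}\,,\qquad\norm{\bar x_n-\bar x}_0\le Ch^{1/3}\,.
\]
For $\kappa=0$ and every sufficiently small $\alpha$ there is one $y\in\dom$ with $\norm{\bar x_n-\bar x}_0\ge ch^{1/3}$ for all large $n$.
\end{corollary}

\begin{proof}
Truncation to $[0,1]$ increases neither functional, so both minimizers lie in $\dom$. Comparison with $0$ bounds $\TV(\bar x)$ and $\TV_n(\bar x_n)$ by $\kappa+1/\alpha$. The data term is Lipschitz on $\dom$ with respect to the $L^1$ norm. Take $\eps=h^{2/3}$, so that $h^2/\eps^2=\eps$. Lemmas~\ref{lem:transfer} and \ref{lem:approx} and the strong convexity of $E$ give
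\begin{align*}
 E_n(\bar x_n)&\le E_n(\Po_n\Jo_\eps\bar x)\le E(\bar x)+C\eps\,,\\
 E(\bar x)+\norm{\Jo_\eps\bar x_n-\bar x}_0^2&\le E(\Jo_\eps\bar x_n)\le E_n(\bar x_n)+C\eps\,.
\end{align*}
Together with $\norm{\Jo_\eps\bar x_n-\bar x_n}_0^2\le C\eps$, this proves the upper bounds.

For the lower bound put $z=\frac14+\frac12x^+$ and $y=z+\frac\alpha2\xi_0$, which lies in $\dom$ for small $\alpha$. Expanding the square gives $E(x)=E(z)+\norm{x-z}_0^2+\alpha\Breg_0(x)$, so $\bar x=z$. The same expansion of $E_n$ and the energy bound give
\[
 \TV_n(\bar x_n)-\ip{\xi_0,\bar x_n}\le Ch^{2/3}\,.
\]
Apply Lemma~\ref{lem:dual} with $s=\sigma=0$ and $\eps=c_1h^{2/3}$, so that $h^{2/3}=c_1^2\ell^2$. For fixed $c_1>0$ and large $n$ it yields
\[
 \ell^2\bigl(\tfrac12c_0-C\eps^{-1/2}\norm{\bar x_n-z}_0\bigr)\le\ip{f,\bar x_n}\le Cc_1^2\ell^2+o(\ell^2)\,,
\]
with $C$ independent of $c_1$. If $c_1$ is small, it follows that $\norm{\bar x_n-z}_0\gtrsim\eps^{1/2}$.
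\end{proof}

\section{Conclusion}\label{sec:end}

Discrete NETT does not need uniform approximation of the regularizer. A recovery element and a one-sided lifting suffice for convergence and, under a variational source condition, for rates. This covers a Lipschitz network term combined with forward-difference total variation, where uniform approximation is impossible. For that regularizer we obtained the mesh term $\Delta_n$ and showed that it is optimal in the worst case for $\kappa=0$.

The application is restricted to periodic pixel images with values in $[0,1]$ and to smoothing orders $0\le s\le1$. It still assumes that the network term itself is approximated uniformly on sets of bounded discrete variation. The operator in Theorem~\ref{thm:lower}(b) depends on the grid, so the lifted minimizers of an individual problem may converge faster. As in \cite{AH}, all results concern global minimizers.

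\end{document}
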